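# Stochastic optimality of principal components among algebraic models, up to a factor nearly linear in the degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a scale mixture of Gaussian elements of a real separable Hilbert space, for instance an elliptical element whose scatter operator has infinite rank. Boente, Salibián Barrera and Tyler (2014) proved that the $q$-th principal subspace is stochastically closer to $X$ than any other subspace of dimension $q$. We extend this comparison to curved models, namely subsets of algebraic sets of complex dimension at most $q$ and degree at most $D$. At every distance, the probability that $X$ lies that close to the model is at most
$$D\min\{(1+11\log D)^3,\ 731(q+1)^2\}$$
times the corresponding probability for the principal subspace. The factor equals one when $D=1$, does not depend on the spectrum or on the ambient dimension, and cannot be replaced by a number smaller than $D$. For Laplace transforms of the squared error we obtain the optimal factor $D$. Neither result requires moments or an eigenvalue gap. When second moments exist, we deduce lower bounds for the mean squared error of polynomial reconstructions.

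*Key words:* Algebraic sets, Elliptical distributions, Functional data, Principal components, Stochastic order

*AMS Subject Classification:* 62H25, 60E15, 14P05

## 1. Introduction

Principal component analysis approximates a random curve by a point of a $q$-dimensional affine subspace. Its usual justification is that it minimizes the mean squared error. Boente, Salibián Barrera and Tyler (2014) gave a stronger one for elliptical distributions. They first showed that an elliptical element of a Hilbert space, with a scatter operator of infinite rank, is a Gaussian scale mixture $X=\mu+SV$. They then proved that the distance from $X$ to the principal subspace $\mu+\mathcal L_q$ is stochastically smaller than its distance to any other $q$-dimensional subspace through $\mu$.

Many methods of dimension reduction, beginning with the principal curves of Hastie and Stuetzle (1989), replace the subspace by a curved set. The result just described applies to such a set through its affine span, whose dimension may be far larger than $q$. The image of a polynomial map of degree $k$ on $\mathbb R^q$, for example, can span $\binom{q+k}{k}-1$ dimensions. One nonlinear comparison has been studied in detail: whether the eigenbasis is the best basis when the $q$ largest coefficients are retained. See Mallat and Zeitouni (2011), Litvak and Tikhomirov (2018) and Gao, Ji and Liu (2026). The models in that problem are unions of coordinate subspaces, and the criterion is the mean squared error.

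For a curved algebraic model, the problem is to bound the probability of a tube around it. For uniform distributions on balls and spheres, bounds of this kind were given by Demmel (1988), Wongkew (1993), Bürgisser, Cucker and Lotz (2008), Lotz (2015) and Basu and Lerario (2023). Their constants depend on the ambient dimension, and they do not compare the tube with the one around a principal subspace. Kane (2011) found a sharp, dimension-free bound for the standard Gaussian surface area of an algebraic hypersurface. That result concerns codimension one and tubes of vanishing width.

In this paper we compare the tubes at every width and for every spectrum. Write $d(x,M)$ for the distance from $x$ to $M$. If $X=\mu+SV$ and $M$ is an algebraic model of dimension at most $q$ and degree at most $D$, in the sense of Definition 2.1, we prove that
$$\mathbb P\{d(X,M)\le t\}\le D\,(1+11\log D)^3\;\mathbb P\{d(X,\mu+\mathcal L_q)\le t\},\qquad t\ge0 .$$
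The case $D=1$ is the stochastic optimality theorem of Boente *et al.* (2014). For $D\ge2$ exact optimality fails, and a factor of at least $D$ is necessary. The logarithmic term can be replaced by a constant depending only on $q$, and it disappears when Laplace transforms are compared.

The proofs pass to the complex points of the model and combine a lower and an upper bound for their area. For complex data this strategy appears in Demmel (1988). We also use the Gaussian monotonicity formula of Huisken (1990), in the moving-centre form of Zhu (2018); see also Brendle and Hung (2017). To our knowledge, two ingredients are new. One is a sharp upper bound for area weighted by a real, anisotropic Gaussian distribution. The other is a change of metric which shows that, if a point is near the model, then many tangent planes of the model pass near that point.

Section 2 defines the models and reduces the problem to finite dimensions. Section 3.1 contains the stochastic comparison. Section 3.2 treats Laplace transforms and shows that the factor $D$ is needed. Applications are given in Section 4, and the area estimates are collected in the Appendix.

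## 2. Elliptical elements and algebraic models over Hilbert spaces

Let $\mathcal H$ be a real separable Hilbert space. Throughout the paper,
$$X=\mu+SV, \tag{1}$$
where $\mu\in\mathcal H$, $V$ is a centred Gaussian element with covariance operator $\boldsymbol\Gamma$, and $S\ge0$ is independent of $V$. By Proposition 2.1 of Boente *et al.* (2014), every elliptical distribution whose scatter operator has infinite rank is of this form.

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\boldsymbol\Gamma$, completed with zeros if the rank is finite, and let $\phi_1,\phi_2,\dots$ be corresponding orthonormal eigenfunctions. Then $V=\sum_j\lambda_j^{1/2}\xi_j\phi_j$, with the $\xi_j$ independent and standard normal. For $0\le q\le\dim\mathcal H$, put
$$\mathcal L_q=\operatorname{span}\{\phi_1,\dots,\phi_q\},\qquad R_q=d(V,\mathcal L_q)^2=\sum_{j>q}\lambda_j\xi_j^2 .$$

The degree of an irreducible algebraic set $Z\subset\mathbb C^n$ of dimension $q$ is the number of points in which it meets a generic affine subspace of codimension $q$. The degree is one exactly when $Z$ is an affine subspace.

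**Definition 2.1.** *A nonempty set $M\subset\mathcal H$ is an algebraic model of dimension at most $q$ and degree at most $D$ if the following two conditions hold.*

*(a) $M$ lies in a finite-dimensional subspace of $\mathcal H$, which we identify with $\mathbb R^n$.*

*(b) $M$ is contained in an algebraic set $Z\subset\mathbb C^n$ whose irreducible components have complex dimension at most $q$ and degrees adding up to at most $D$.*

*We then write $M\in\mathcal M(q,D)$.*

No smoothness or boundedness is assumed. The class $\mathcal M(q,D)$ is invariant under translations and dilations. It contains every union of $D$ affine subspaces of dimension $q$, and every nonempty zero set of a polynomial of degree $D$ on $\mathbb R^{q+1}$.

If $G:\mathbb R^q\to\mathcal H$ is a polynomial map of degree at most $k$, with $k\ge1$, then
$$G(\mathbb R^q)\in\mathcal M(q,k^q). \tag{2}$$
Indeed, the Zariski closure of $G(\mathbb C^q)$ is irreducible, of some dimension $q'\le q$. The preimage of a generic affine subspace of codimension $q'$ has at most $k^{q'}$ components, by Bézout's inequality (Heintz, 1983).

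We shall use the inequality of Anderson (1955). It states that $\mathbb P(Y+a\in C)\le\mathbb P(Y\in C)$ for every centred, possibly degenerate, Gaussian element $Y$, every symmetric convex Borel set $C$ and every vector $a$. The next lemma is the Gaussian case of Proposition 3.2 of Boente *et al.* (2014). We recall the argument to show that translations are allowed and that no eigenvalue gap is needed.

**Lemma 2.1.** *If $A$ is an affine subspace of dimension at most $q$, then $d(V,A)^2$ is stochastically at least as large as $R_q$.*

PROOF. By Anderson's inequality we may assume that $A$ is linear. Let $P$ be the orthogonal projection onto $A$. By the min–max principle, the $j$-th eigenvalue of $(I-P)\boldsymbol\Gamma(I-P)$ is at least $\lambda_{q+j}$. The variable $d(V,A)^2$ is distributed as the sum of these eigenvalues multiplied by independent $\chi_1^2$ variables, and the claim follows. □

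We say that we are in the *basic setting* when $\mathcal H=\mathbb R^n$, $X=V$, $\boldsymbol\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $M=Z\cap\mathbb R^n$, where $Z\subset\mathbb C^n$ is irreducible of dimension $q\ge1$ and degree $D\ge2$.

**Lemma 2.2.** *Let $\kappa(q,D)\ge1$ be nondecreasing in each argument. Let $\mathcal G$ be either the family of indicators $\mathbf 1_{[0,t^2]}$, $t>0$, or the family of functions $y\mapsto e^{-py}$, $p>0$. Suppose that*
$$\mathbb E\,g\big(d(X,M)^2\big)\le D\,\kappa(q,D)\;\mathbb E\,g\big(d(X,\mu+\mathcal L_q)^2\big),\qquad g\in\mathcal G, \tag{3}$$
*holds whenever we are in the basic setting. Then (3) holds for every $X$ of the form (1) and every $M\in\mathcal M(q,D)$.*

PROOF. First let $\mathcal H=\mathbb R^n$ and $X=V$. Let $Z_i$ be the components of the set in Definition 2.1 that meet $\mathbb R^n$, with dimensions $q_i$ and degrees $D_i$. Since $g$ is nonnegative and nonincreasing,
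$$g\big(d(V,M)^2\big)\le\sum_i g\big(d(V,Z_i\cap\mathbb R^n)^2\big).$$
The $i$-th term has expectation at most $D_i\,\kappa(q_i,D_i)\,\mathbb E g(R_{q_i})$. This is the hypothesis when $D_i\ge2$, and it follows from Lemma 2.1 when $D_i=1$. As $R_{q_i}\ge R_q$, summation gives (3).

Next let $\mathcal H$ be infinite-dimensional and $X=V$. For $m\ge q$, apply the first case to $V_m=\sum_{j\le m}\lambda_j^{1/2}\xi_j\phi_j$ in the span of $M$ and $\phi_1,\dots,\phi_m$. Almost surely $d(V_m,M)\to d(V,M)$, and $d(V_m,\mathcal L_q)^2$ increases to $R_q$. For exponentials, (3) follows by dominated convergence. For indicators and $t'>t$, we obtain
$$\mathbb P\{d(V,M)\le t\}\le\liminf_m\mathbb P\{d(V_m,M)\le t'\}\le D\,\kappa(q,D)\,\mathbb P\{R_q\le t'^2\},$$
and we let $t'\downarrow t$.

Finally, condition on $S=s$. If $s>0$, then $d(X,M)=s\,d(V,(M-\mu)/s)$, and both $\mathcal M(q,D)$ and $\mathcal G$ are invariant under this change of location and scale. If $s=0$, the right-hand side of (3) is at least $g(0)=1$. Integration over $s$ completes the proof. □

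## 3. Optimality properties of principal components among algebraic models

In the basic setting we use the following notation. The Hermitian product and norm of $\mathbb C^n$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\sigma$ is the $2q$-dimensional Hausdorff measure on $Z$. At $\sigma$-almost every $z\in Z$ there is a complex tangent space $T_z$, which we regard as a linear subspace. Inside an integral over $Z$, the symbols $w^{\parallel}$ and $w^\perp$ denote the projections of a vector $w$ onto $T_z$ and onto its orthogonal complement. Thus $|(z-x)^\perp|$ is the distance from $x$ to the tangent plane $z+T_z$.

### 3.1. A stochastic comparison

The following theorem is the main result of the paper.

**Theorem 3.1.** *Let $X$ be of the form (1) and let $M\in\mathcal M(q,D)$. Then, for every $t\ge0$,*
$$\mathbb P\{d(X,M)\le t\}\le D\,\kappa(q,D)\;\mathbb P\{d(X,\mu+\mathcal L_q)\le t\},$$
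*where*
$$\kappa(q,D)=\min\big\{(1+11\log D)^3,\ 731(q+1)^2\big\}.$$

PROOF. By Lemma 2.2 and right continuity in $t$, we may work in the basic setting with $t>0$. We may also assume $\lambda_{q+1}>0$, since otherwise the probability on the right equals one. Write $R=R_q$ and $F(y)=\mathbb P(R\le y)$. We shall construct nonnegative functions $U_\varepsilon$ that have small expectation and are large on the tube around $M$.

*Step 1: choice of scale.* Gaussian measures are log-concave (Prékopa, 1973), so $r\mapsto\log F(r^2)$ is concave and nondecreasing on $(0,\infty)$. Composing with the square root shows that $\log F$ is concave. Let $\beta$ be a supergradient of $\log F$ at $t^2$. It is positive, because $F(t^2)<1$ and $F(y)\to1$.

After multiplying $V$, $Z$ and $t$ by $\beta^{1/2}$, we may assume that $\beta=1$. Then, for all real $y$,
$$F(y)\le F(t^2)\,e^{y-t^2}=F(t^2)\int_{-\infty}^y e^{u-t^2}\,du .$$
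By integration over level sets, every continuous nonincreasing $g:\mathbb R\to[0,\infty)$ satisfies
$$\mathbb E\,g(R)\le F(t^2)\int_{\mathbb R}g(y)\,e^{y-t^2}\,dy. \tag{4}$$

*Step 2: the functions $U_\varepsilon$.* Put $\tau=t^2+1$. For $0<\varepsilon<1$, let $p=1-\varepsilon$ and define
$$\psi_\varepsilon(w)=6\int_w^\infty e^{-5\varepsilon u_+/4}\,du,\qquad u_+=\max(u,0),$$
$$U_\varepsilon(x)=\Big(\frac p\pi\Big)^q\int_Z e^{p(\tau-|z-x|^2)}\,\psi_\varepsilon\big(|(z-x)^\perp|^2-\tau\big)\,d\sigma(z).$$
The function $\psi_\varepsilon$ is positive, decreasing and convex. By Fubini's theorem,
$$\int_{\mathbb R}e^{\varepsilon w}\psi_\varepsilon(w)\,dw=\frac6\varepsilon\int_{\mathbb R}e^{\varepsilon u-5\varepsilon u_+/4}\,du=\frac{30}{\varepsilon^2}.$$
Proposition A.2 in the Appendix, followed by (4) with the substitution $w=y-\tau$, gives
$$\mathbb E\,U_\varepsilon(V)\le D\,\mathbb E\big[e^{p(\tau-R)}\psi_\varepsilon(R-\tau)\big]\le\frac{30e}{\varepsilon^2}\,D\,F(t^2). \tag{5}$$

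*Step 3: a change of metric.* Fix $x$ with $d(x,M)\le t$. Choose $a\in Z$ such that $v=x-a$ has norm at most $t$. Let $B$ be the positive definite Hermitian matrix determined by
$$|B\zeta|^2=|\zeta|^2+|\langle\zeta,v\rangle|^2 .$$
The set $Z'=B(Z-a)$ is irreducible of dimension $q$ and degree $D$, and it contains the origin. Let $\sigma'$ be its area measure.

For a regular point $z\in Z$, put
$$\zeta=z-a,\qquad J=1+|v^\parallel|^2,\qquad b=|\langle\zeta^\perp,v\rangle| .$$
Let $\delta$ be the distance from $B\zeta$ to $BT_z$. In other words, $\delta$ is the norm of the normal component of the position vector of $Z'$ at $B\zeta$.

The real Jacobian of $B$ on $T_z$ is the determinant of the Hermitian form $|B\cdot|^2$ on $T_z$, which equals $J$. Moreover,
$$\delta^2=\min_{e\in T_z}\Big\{|\zeta^\perp|^2+|e|^2+\big|\langle\zeta^\perp,v\rangle+\langle e,v^\parallel\rangle\big|^2\Big\}=|\zeta^\perp|^2+\frac{b^2}{J}.$$

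We need two pointwise estimates. Since $z-x=\zeta-v$ and $2|\langle\zeta,v\rangle|\le1+|\langle\zeta,v\rangle|^2$,
$$|z-x|^2\le|B\zeta|^2+\tau. \tag{6}$$
Next put $w=|(z-x)^\perp|^2-\tau$. We have $|v^\perp|^2\le\tau-J$ and $2b\le 6b^2/(5J)+5J/6$. Therefore
$$w\le|\zeta^\perp|^2+2b-J\le\tfrac65\delta^2-\tfrac16J .$$
With $c=6\delta^2/5\ge0$, this says that $J\le6(c-w)$. Hence
$$J\,e^{-3\varepsilon\delta^2/2}\le6(c-w)\,e^{-5\varepsilon c/4}\le6\int_w^c e^{-5\varepsilon u_+/4}\,du\le\psi_\varepsilon(w). \tag{7}$$

Define the measure $d\nu_p(z')=(p/\pi)^q e^{-p|z'|^2}d\sigma'(z')$ on $Z'$. By (6), (7) and the change of variables $z'=B\zeta$,
$$U_\varepsilon(x)\ge\int_{Z'}e^{-3\varepsilon\delta^2/2}\,d\nu_{1-\varepsilon}. \tag{8}$$
Neither $Z'$ nor $\delta$ depends on $\varepsilon$.

*Step 4: the bound in terms of $D$.* Let $f(\varepsilon)=\log\nu_{1-\varepsilon}(Z')$. Proposition A.1(a), applied to $Z'$, gives
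$$0\le f\le\log D,\qquad f'(\varepsilon)=\frac{1}{\nu_{1-\varepsilon}(Z')}\int_{Z'}\delta^2\,d\nu_{1-\varepsilon}.$$
Jensen's inequality in (8) yields $U_\varepsilon(x)\ge\exp\{f(\varepsilon)-\tfrac32\varepsilon f'(\varepsilon)\}$.

Substitute $\varepsilon=y^{-3/2}$, with $y>1$, and put $\varphi(y)=f(y^{-3/2})$. The exponent becomes $(y\varphi(y))'$. Let $L=\log D>0$. Since $\varphi$ is monotone with values in $[0,L]$,
$$\frac1L\int_1^{1+L}(y\varphi(y))'\,dy=\frac{(1+L)\varphi(1+L)-\varphi(1+)}{L}\ge-1 .$$
A second use of Jensen's inequality shows that
$$\frac1L\int_1^{1+L}U_{y^{-3/2}}(x)\,dy\ge e^{-1}\qquad\text{whenever }d(x,M)\le t .$$
By Markov's inequality and (5),
$$\frac{\mathbb P\{d(V,M)\le t\}}{D\,F(t^2)}\le\frac{30e^2}{L}\int_1^{1+L}y^3\,dy=\frac{15e^2}{2}(L+2)(L^2+2L+2).$$
At $L=\log2$ the last expression is smaller than $578$, while $(1+11L)^3>641$. Both $(L+2)/(1+11L)$ and $(L^2+2L+2)/(1+11L)^2$ decrease in $L$. So the expression is at most $(1+11L)^3$ for every $D\ge2$.

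*Step 5: the bound in terms of $q$.* Take $\varepsilon=1/(q+1)$, so that $p=q/(q+1)$. By the lower bound in (A.1),
$$\nu_p\{|z'|^2\le q+1\}\ge\mathbb P(G_q\le q)\ge\tfrac12 .$$
Here $G_q$ is a gamma variable with shape $q$ and unit scale, whose median is below its mean (Chen and Rubin, 1986). On this set $\delta^2\le q+1$, so (8) gives $U_\varepsilon(x)\ge e^{-3/2}/2$ whenever $d(x,M)\le t$. By Markov's inequality and (5),
$$\mathbb P\{d(V,M)\le t\}\le60e^{5/2}(q+1)^2D\,F(t^2).$$
Since $60e^{5/2}<731$, the proof is complete. □

**Remark 3.1.** For linear models, stochastic optimality also holds for all elliptical distributions of finite rank, as noted in Boente *et al.* (2014). Theorem 3.1 has no such extension. If $X$ is uniform on the unit sphere of $\mathbb R^{q+1}$, then that sphere belongs to $\mathcal M(q,2)$ and fits $X$ without error, whereas $\mathbb P\{d(X,\mathcal L_q)\le t\}\to0$ as $t\to0$. So assumption (1) cannot be replaced by ellipticity alone.

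### 3.2. A comparison of Laplace transforms with the optimal factor

When the indicator of a tube is replaced by an exponential, the additional factor $\kappa(q,D)$ is not needed.

**Theorem 3.2.** *Let $X$ be of the form (1) and let $M\in\mathcal M(q,D)$. Then, for every $p>0$,*
$$\mathbb E\,e^{-p\,d(X,M)^2}\le D\;\mathbb E\,e^{-p\,d(X,\mu+\mathcal L_q)^2}=D\;\mathbb E\prod_{j>q}(1+2pS^2\lambda_j)^{-1/2}.$$

PROOF. By Lemma 2.2 with $\kappa\equiv1$, it suffices to consider the basic setting. Proposition A.1(b) gives
$$e^{-p\,d(V,M)^2}\le\Big(\frac p\pi\Big)^q\int_Z e^{-p|z-V|^2}\,d\sigma(z).$$
Take expectations and apply Proposition A.2 with $\psi\equiv1$. The product formula is the Laplace transform of a weighted sum of independent $\chi^2_1$ variables. □

Integration over $p$ extends the inequality to every completely monotone function of the squared error. We now show that the factor $D$ is needed for each Gaussian distribution whose rank exceeds $q$.

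**Proposition 3.1.** *Suppose that $\lambda_{q+1}>0$. Then*
$$\sup_{M\in\mathcal M(q,D),\ t>0}\frac{\mathbb P\{d(V,M)\le t\}}{\mathbb P\{R_q\le t^2\}}\ge D,\qquad\sup_{M\in\mathcal M(q,D),\ p>0}\frac{\mathbb E\,e^{-p\,d(V,M)^2}}{\mathbb E\,e^{-pR_q}}=D .$$

PROOF. For $\eta>0$, let $a_i=i\eta\phi_{q+1}$ and $M=\bigcup_{i=1}^D(a_i+\mathcal L_q)$. Let $W$ be the projection of $V$ onto $\mathcal L_q^\perp$. For $g\ge0$, a shift in the coordinate along $\phi_{q+1}$ and the symmetry of $W$ give
$$\mathbb E\,g(\|W-a_i\|^2)=e^{-i^2\eta^2/(2\lambda_{q+1})}\,\mathbb E\Big[g(R_q)\cosh\frac{\langle W,a_i\rangle}{\lambda_{q+1}}\Big]\ge c_\eta\,\mathbb E\,g(R_q),$$
where $c_\eta=e^{-D^2\eta^2/(2\lambda_{q+1})}$. The open balls of radius $\eta/2$ around the $a_i$ are disjoint, and in each of them the centre is the nearest $a_i$. Hence
$$\mathbb E\,g\big(d(V,M)^2\big)\ge D\,c_\eta\,\mathbb E\big[g(R_q)\,\mathbf 1\{R_q<\eta^2/4\}\big].$$
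For the first ratio take $g=\mathbf 1_{[0,t^2]}$ with $t<\eta/2$. For the second take $g(y)=e^{-py}$ and let $p\to\infty$, using $\mathbb P(R_q<\eta^2/8)>0$. Both suprema are thus at least $Dc_\eta$. Now let $\eta\to0$. The matching upper bound for the second supremum is Theorem 3.2. □

## 4. Applications and final comments

A reconstruction of the form $G(E(X))$, where $E$ is any measurable encoder and the decoder $G$ takes values in $M$, has error at least $d(X,M)$. The results above therefore apply to it, however the scores $E(X)$ are computed. When second moments exist, they lead to the following bounds.

**Proposition 4.1.** *Let $X$ be of the form (1) with $\mathbb ES^2<\infty$, and let $M\in\mathcal M(q,D)$. Then*
$$\mathbb E\,d(X,M)^2\ge\mathbb ES^2\,\Big\{\sum_{j>q}\lambda_j-2\Big(\log D\sum_{j>q}\lambda_j^2\Big)^{1/2}\Big\}, \tag{9}$$
*and, for every index $m>q$,*
$$\mathbb E\,d(X,M)^2\ge\mathbb ES^2\;\lambda_m\Big(\frac{m-q}{2}-\log D\Big). \tag{10}$$

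PROOF. By conditioning on $S$ as in Lemma 2.2, we may assume that $X=V$. Theorem 3.2 and Jensen's inequality give
$$\mathbb E\,d(V,M)^2\ge\frac1{2p}\sum_{j>q}\log(1+2p\lambda_j)-\frac{\log D}{p},\qquad p>0 .$$
For (9), use $\log(1+u)\ge u-u^2/2$ and take the supremum over $p$. Inequality (10) is trivial if $\lambda_m=0$. Otherwise take $p=1/\lambda_m$, keep the terms with $j\le m$ and use $\log3>1$. □

Suppose that $0<\mathbb ES^2<\infty$, $q\ge1$ and $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$. By (9), an algebraic model can reduce the mean squared error of principal components by a fraction of order at most $(\log D/q)^{1/2}$. Models of degree $e^{o(q)}$ therefore bring no first-order gain as $q\to\infty$.

Taking $m=2q+\lceil4\log D\rceil$ in (10) gives a lower bound of order $(q+\log D)^{1-\alpha}$. By (2), every polynomial decoder $G:\mathbb R^q\to\mathcal H$ of degree at most $k$ then satisfies
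$$\mathbb E\|X-G(E(X))\|^2\ge c\,\{q(1+\log k)\}^{1-\alpha},$$
where $c>0$ depends only on the distribution of $X$. In particular, decoders of bounded degree cannot improve the rate $q^{1-\alpha}$ of principal components.

In the isotropic case we obtain tube bounds that depend on the dimensions only through the codimension.

**Proposition 4.2.** *Let $V$ be standard normal in $\mathbb R^n$, let $M\in\mathcal M(q,D)$ and put $c=n-q\ge1$. Then, for $0<t^2<c$,*
$$\mathbb P\{d(V,M)\le t\}\le D\,(t^2/c)^{c/2}\,e^{(c-t^2)/2}.$$
*In particular, if $M$ is the nonempty zero set of a polynomial of degree $k\ge1$, then $\mathbb P\{d(V,M)\le t\}\le\sqrt e\,k\,t$ for all $t>0$ and all $n$.*

PROOF. By Markov's inequality and Theorem 3.2, the probability is at most $De^{pt^2}(1+2p)^{-c/2}$. Choose $1+2p=c/t^2$. The last statement is the case $c=1$, $D=k$ when $t<1$, and it is trivial when $t\ge1$. □

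For a Gaussian distribution of rank greater than $q$, the best factor in Theorem 3.1 lies between $D$ and $D\kappa(q,D)$. It is thus determined up to logarithmic terms uniformly in $q$, and up to a constant for each fixed $q$. We have not determined whether $\kappa(q,D)$ can be replaced by an absolute constant, or by one.

## A. Appendix

Throughout the Appendix, $Z\subset\mathbb C^n$ is an irreducible algebraic set of dimension $q\ge1$ and degree $D$, and we keep the notation of Section 3. For a vector field $\Phi$ on $\mathbb C^n=\mathbb R^{2n}$, let $\operatorname{div}_Z\Phi(z)$ be the trace of its derivative over the real $2q$-dimensional space $T_z$.

We begin with two classical facts. Part (a) consists of Lelong's inequality and the bound on area by degree; see Chirka (1989, Chapter 3). Part (b) holds because complex analytic sets minimize area, so that their first variation vanishes; see Federer (1969, 5.4.19).

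**Theorem A.1.**

*(a) For all $a\in\mathbb C^n$ and $r>0$, the area $\sigma\{z:|z-a|\le r\}$ is at most $D\pi^qr^{2q}/q!$. If $a\in Z$, it is at least $\pi^qr^{2q}/q!$.*

*(b) For every smooth compactly supported vector field $\Phi$, we have $\int_Z\operatorname{div}_Z\Phi\,d\sigma=0$.*

Part (a) implies that, for nonincreasing $g\ge0$,
$$\int_{\mathbb C^q}g(|u|^2)\,du\le\int_Z g(|z|^2)\,d\sigma\le D\int_{\mathbb C^q}g(|u|^2)\,du, \tag{A.1}$$
where the lower bound requires $0\in Z$. Since the area grows polynomially, a cutoff argument extends (b) to fields which, together with their derivatives, have Gaussian decay. The same growth bound justifies the differentiations under the integral sign below.

The next proposition is the known Gaussian monotonicity formula (Huisken, 1990; Zhu, 2018). We include the short computation.

**Proposition A.1.**

*(a) If $0\in Z$, then $\Theta(p)=(p/\pi)^q\int_Ze^{-p|z|^2}d\sigma$ satisfies $1\le\Theta(p)\le D$ and*
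$$\Theta'(p)=-\Big(\frac p\pi\Big)^q\int_Z|z^\perp|^2e^{-p|z|^2}\,d\sigma .$$

*(b) For all $x\in\mathbb C^n$ and $p>0$, we have $(p/\pi)^q\int_Ze^{-p|z-x|^2}d\sigma\ge e^{-p\,d(x,Z)^2}$.*

PROOF. Assume that $0\in Z$ and fix $w\in\mathbb C^n$. Put
$$k_p(z)=(p/\pi)^q\exp\{-p|z|^2+2\operatorname{Re}\langle z,w\rangle\},\qquad\Theta_w(p)=\int_Zk_p\,d\sigma .$$
A direct calculation gives
$$\operatorname{div}_Z\{(pz+w)k_p\}=2k_p\big(qp-p^2|z^\parallel|^2+|w^\parallel|^2\big).$$
By Theorem A.1(b),
$$\Theta_w'(p)=\int_Z\Big(\frac qp-|z|^2\Big)k_p\,d\sigma=-\int_Z\Big(|z^\perp|^2+\frac{|w^\parallel|^2}{p^2}\Big)k_p\,d\sigma .$$
The case $w=0$, together with (A.1), proves (a).

For general $w$, we have $2\operatorname{Re}\langle z,w\rangle\ge-\sqrt p\,|z|^2-|w|^2/\sqrt p$. By (A.1),
$$\Theta_w(p)\ge\Big(\frac{p}{p+\sqrt p}\Big)^qe^{-|w|^2/\sqrt p},$$
and the right-hand side tends to one as $p\to\infty$. Since $\Theta_w$ is nonincreasing, $\Theta_w\ge1$ everywhere. To obtain (b), move the origin to a point of $Z$ nearest to $x$ and take $w=px$. □

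The last proposition is where the principal subspace enters.

**Proposition A.2.** *Let $V$ be a centred Gaussian vector in $\mathbb R^n$ with covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $p>0$, and let $\psi:[0,\infty)\to[0,\infty)$ be convex and nonincreasing. Then*
$$\mathbb E\Big[\Big(\frac p\pi\Big)^q\int_Ze^{-p|z-V|^2}\,\psi\big(|(z-V)^\perp|^2\big)\,d\sigma(z)\Big]\le D\;\mathbb E\big[e^{-pR_q}\psi(R_q)\big].$$

PROOF. *The case $\psi\equiv1$.* Write $z=u+iy$ with $u,y\in\mathbb R^n$. For $s>0$, put
$$Q_s(z)=\sum_{j=1}^n\Big(\frac{u_j^2}{s+2\lambda_j}+\frac{y_j^2}{s}\Big),\qquad W_s(z)=\pi^{-q}\prod_{j\le q}\{s(s+2\lambda_j)\}^{-1/2}\,e^{-Q_s(z)} .$$
Gaussian integration gives
$$(\pi s)^{-q}\,\mathbb E\,e^{-|z-V|^2/s}=W_s(z)\;\mathbb E\,e^{-R_q/s}.$$
It therefore suffices to prove that $\int_ZW_s\,d\sigma\le D$ for all $s>0$.

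Let $c_j=s^{-1}+(s+2\lambda_j)^{-1}$, a nondecreasing sequence in $j$. Differentiation in $s$ gives
$$4\,\partial_sW_s=W_s\Big(|\nabla Q_s|^2-2\sum_{j\le q}c_j\Big).$$
For every $e\in\mathbb C^n$, the real Hessian of $Q_s$ satisfies
$$\nabla^2Q_s(e,e)+\nabla^2Q_s(ie,ie)=2\sum_jc_j|e_j|^2 .$$
Let $P$ be the Hermitian projection onto $T_z$. Summing over a unitary basis of $T_z$, we find
$$\operatorname{div}_Z\nabla Q_s=2\sum_jc_jP_{jj}\ge2\sum_{j\le q}c_j,$$
because $0\le P_{jj}\le1$ and $\sum_jP_{jj}=q$. Consequently,
$$\operatorname{div}_Z\nabla W_s=W_s\big(|(\nabla Q_s)^\parallel|^2-\operatorname{div}_Z\nabla Q_s\big)\le4\,\partial_sW_s .$$

By Theorem A.1(b), $\int_ZW_s\,d\sigma$ is nondecreasing in $s$. On the other hand, $W_s(z)\le(\pi s)^{-q}e^{-|z|^2/(s+2\lambda_1)}$, so (A.1) bounds this integral by $D(1+2\lambda_1/s)^q$. Letting $s\to\infty$ proves the claim.

*General $\psi$.* Fix a regular point $z\in Z$. Weight the distribution of $V$ by $e^{-p|z-V|^2}$ and normalize. The result is the distribution of $m+Y$, where $m\in\mathbb R^n$ depends on $z$ and $Y$ is centred Gaussian with independent coordinates of variances $\lambda_j/(1+2p\lambda_j)$. These variances are nonincreasing in $j$.

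The function $w\mapsto\psi(|w^\perp|^2)$ has symmetric convex upper level sets in $\mathbb R^{2n}$. By Anderson's inequality,
$$\mathbb E\,\psi\big(|(z-m-Y)^\perp|^2\big)\le\mathbb E\,\psi\big(|Y^\perp|^2\big).$$

Since $Y$ is real, $|Y^\perp|^2=Y^{\mathrm T}(I-\operatorname{Re}P)Y$. The real symmetric matrix $\operatorname{Re}P=(P+\bar P)/2$ has its eigenvalues in $[0,1]$ and has trace $q$. It is therefore a convex combination of real orthogonal projections of rank $q$. We use the convexity of $\psi$, and then apply Lemma 2.1 to $Y$ and each of these projections. This gives
$$\mathbb E\,\psi\big(|Y^\perp|^2\big)\le\mathbb E\,\psi\Big(\sum_{j>q}Y_j^2\Big)=\frac{\mathbb E[e^{-pR_q}\psi(R_q)]}{\mathbb E\,e^{-pR_q}} .$$

We have shown that
$$\mathbb E\Big[e^{-p|z-V|^2}\psi\big(|(z-V)^\perp|^2\big)\Big]\le\mathbb E\,e^{-p|z-V|^2}\cdot\frac{\mathbb E[e^{-pR_q}\psi(R_q)]}{\mathbb E\,e^{-pR_q}} .$$
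Integrating over $Z$ and applying the case $\psi\equiv1$ finishes the proof. □
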